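\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\emp}{\varnothing}

\begin{document}
\title{On AWGN Broadcast Channels with Receiver Message Side Information: Three Receivers with Arbitrary Demands, and Two Classes with Any Number of Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the capacity region of the scalar three-receiver AWGN broadcast channel where each message may be wanted by any set of receivers and known a priori to any set of the others. All nineteen possible kinds of messages may be present together. We also determine the capacity region for two classes with any number of receivers. In the first, all but two receivers want every message that they do not know. In the second, the receivers, ordered by strength, form consecutive clusters of at most three, and each message is wanted in only one cluster and is unknown in all weaker clusters. Under a per-codeword power constraint, the strong converse holds in each of these cases.
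\end{abstract}

\section{Introduction}
We study the additive white Gaussian noise broadcast channel (AWGN BC) whose receivers hold some of the messages before transmission starts. Asadi, Ong, and Johnson \cite{AOJ} formulated this problem for arbitrary demands and side information, and found the capacity region of one configuration with three receivers and three private messages. We solve their model for every three-receiver configuration, private or not, and for two classes with arbitrarily many receivers.

\subsection{Background}
With private messages and no side information, superposition coding \cite{Cover} is optimal \cite{Bergmans}. The capacity region is also known when every receiver wants all the messages that it lacks \cite{Tuncel}. Wu \cite{Wu} solved the two-receiver AWGN BC with arbitrary demands and side information, where there are five kinds of messages.

For three receivers, most work assumes one private message per receiver, which gives 64 configurations. Yoo, Liu, and Xue \cite{Yoo} approximated their capacity regions within a constant gap. The configuration solved in \cite{AOJ} is the one where the two weaker receivers know each other's messages and the strongest knows nothing. Sima and Chen \cite{Sima} gave the capacity region for 46 configurations, and Asadi, Ong, and Johnson \cite{AOJ2} for 52. Oechtering, Wigger, and Timo \cite{OWT} solved some cases in which one receiver wants only a common message.

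Two related problems have been solved without noise. Unal and Wagner \cite{Unal} solved index coding with three receivers and general demands. Saeedi Bidokhti, Prabhakaran, and Diggavi \cite{SPD} solved the multicasting of two nested messages over combination networks when all but two or three receivers want both messages.

\subsection{Contributions}
We first find the capacity region where two receivers are unrestricted and every other receiver wants all the messages that it lacks (Theorem~\ref{th:two}). The number of receivers and the order of their noise variances are arbitrary. We next show that one XOR reduces any three-receiver configuration to this case without loss (Theorem~\ref{th:three}). This extends Wu's result to three receivers. It contains the capacity theorem of \cite{AOJ} and the twelve configurations left open in \cite{AOJ2}. Finally, we show that superimposing such codes is optimal for ordered clusters of up to three receivers, provided that clusters share no demands and know no messages of stronger clusters (Theorem~\ref{th:cluster}).

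Our code combines superposition with Marton coding \cite{Marton}, as in the work of Nair and El Gamal \cite{NEG}. It uses side information during channel decoding \cite{Tuncel} and a likelihood-weighted encoder \cite{Song}. The XOR is that of \cite{AOJ}. The converse uses the single-crossing property of Gaussian channels \cite{Guo,Bustin} and an auxiliary receiver in the spirit of \cite{GN}. Its central step, Lemma~\ref{lem:match}, selects the noise variance of this receiver from the given code and extracts a Gaussian code that is at least as good. The use of the Poincar\'e inequality for the strong converse follows Fong and Tan \cite{FT}.

\section{AWGN BC with Side Information}
Receiver $i\in\{1,\ldots,L\}$ observes $Y_i^{(n)}=X^{(n)}+Z_i^{(n)}$, where the noise is i.i.d.\ $\mathcal N(0,N_i)$ and $0<N_1\le\cdots\le N_L$. We put $s_i=1/N_i$. The codeword is a function of a finite set $\cM$ of independent uniform messages, and $E\|X^{(n)}\|^2\le nP$. Rates are in nats, $C(x)=\frac12\ln(1+x)$, and $R(\cS)$ is the total rate of $\cS\subseteq\cM$. Messages are bit strings, and we ignore the rounding of their lengths. A message of rate zero is a constant.

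Receiver $i$ has a \emph{wants} set $\cW_i$ and a disjoint \emph{knows} set $\cK_i$, either of which may be empty. Every message is wanted by some receiver. Let $\cT_i=\cW_i\cup\cK_i$, and call receiver $i$ \emph{complete} if $\cT_i=\cM$.

The capacity region is the closure of the set of rate tuples at which the average probability that some receiver errs can be made to vanish. We say that the \emph{strong converse} holds if this probability tends to one at every tuple outside the region, for all sequences of codes in which each codeword satisfies $\|x^{(n)}\|^2\le nP$. The codes that we construct meet this stricter constraint.

All our results use one family of inequalities. Designate two receivers $a$ and $b$. To each \emph{level} $\sigma\in\{\emp,\cap,a,b,\cup\}$ attach a set of messages:
\[
\cS_\emp=\emp,\qquad \cS_\cap=\cT_a\cap\cT_b,\qquad \cS_a=\cT_a,\qquad \cS_b=\cT_b,\qquad \cS_\cup=\cT_a\cup\cT_b .
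\]
Write $r_{i,\sigma}=R(\cW_i\setminus\cS_\sigma)$. A \emph{design} of power $P$ consists of $P_0,P_a,P_b,P_*\ge0$ and $0\le\rho<1$ with
\[
P_0+P_a+P_b+2\rho\sqrt{P_aP_b}+P_*=P .
\]
It describes the input
\begin{equation}\label{input}
X=\sqrt{P_0}\,U+\sqrt{P_a}\,V_a+\sqrt{P_b}\,V_b+\sqrt{P_*}\,V_* ,
\end{equation}
where $U,V_a,V_b,V_*$ are jointly Gaussian standard normal variables, independent except that $V_a$ and $V_b$ have correlation $\rho$. The variances of $X$ given nothing, $U$, $(U,V_a)$, $(U,V_b)$, and $(U,V_a,V_b)$ are
\[
p_\emp=P,\quad p_\cap=P-P_0,\quad p_a=P_*+(1-\rho^2)P_b,\quad p_b=P_*+(1-\rho^2)P_a,\quad p_\cup=P_* .
\]
For $i\in\{a,b\}$, put
\[
I_i=C(Ps_i)-C(p_is_i),\qquad I_i'=C(p_\cap s_i)-C(p_is_i),\qquad \Delta=-\tfrac12\ln(1-\rho^2).
\]
These equal $I(U,V_i;Y_i)$, $I(V_i;Y_i\mid U)$, and $I(V_a;V_b)$. The inequalities, imposed for both $(i,k)=(a,b)$ and $(i,k)=(b,a)$, are
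\begin{subequations}\label{region}
\begin{align}
\ell_\emp&=0,\\
R(\cW_i)+\ell_i&\le I_i,\label{regb}\\
R(\cW_i)+R(\cW_k\setminus\cT_i)+\ell_\cup&\le I_i+I_k'-\Delta,\label{regc}\\
R(\cW_a)+R(\cW_b)+\ell_\cap+\ell_\cup&\le I_a+I_b-\Delta.\label{regd}
\end{align}
\end{subequations}
The nonnegative terms $\ell_\sigma$ account for the remaining receivers and are specified in the theorems.

\section{Where All but Two Receivers Are Complete}
In this section, the designated receivers may occupy any two positions in the noise order.

\begin{theorem}\label{th:two}
Suppose that every receiver other than $a$ and $b$ is complete. The capacity region is the set of nonnegative rate tuples that satisfy \eqref{region} for some design of power $P$, with
\[
\ell_\sigma=\max_{i\notin\{a,b\}}\,[\,r_{i,\sigma}-C(p_\sigma s_i)\,]^+ .
\]
Here $[x]^+=\max\{x,0\}$, and an empty maximum is zero. The strong converse holds.
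\end{theorem}

The converses of all three theorems are proved together in the appendix. For achievability, we first rewrite the region and then build a channel code.

\subsection{An Equivalent Form of the Region}
Let $g_\sigma(s)=\beta_\sigma+C(p_\sigma s)$, with $\beta_\emp=0$. For a fixed design, \eqref{region} holds if and only if there are $\beta_\cap,\beta_a,\beta_b,\beta_\cup\ge0$ such that
\begin{subequations}\label{beta}
\begin{align}
\beta_\cap+\beta_\cup+\Delta&\le\beta_a+\beta_b,\label{cover}\\
r_{i,\sigma}&\le g_\sigma(s_i)-g_i(s_i), && i\in\{a,b\},\ \sigma\in\{\emp,\cap\},\label{sel}\\
r_{i,\sigma}&\le g_\sigma(s_i), && i\notin\{a,b\},\ \text{all }\sigma.\label{comp}
\end{align}
\end{subequations}
Indeed, \eqref{comp} says that $\beta_\sigma\ge\ell_\sigma$, and \eqref{sel} says that $R(\cW_i)\le I_i-\beta_i$ and $R(\cW_k\setminus\cT_i)\le I_k'+\beta_\cap-\beta_k$. Adding these bounds and using \eqref{cover} gives \eqref{region}. In the other direction, take $\beta_i=I_i-R(\cW_i)$ for $i\in\{a,b\}$, $\beta_\cup=\ell_\cup$, and $\beta_\cap=\beta_a+\beta_b-\beta_\cup-\Delta$.

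\subsection{A Channel Code for Receivers with Lists}
The code carries a random quadruple $J=(J_0,J_a,J_b,J_*)$ with finitely many values. Receiver $i\in\{a,b\}$ holds a list of pairs containing $(J_0,J_i)$. Every other receiver holds a list of quadruples containing $J$. The lists and $J$ are independent of the noise.

A list entry \emph{agrees} at level $\cap$, $a$, $b$, or $\cup$ if it has the correct value of $J_0$, $(J_0,J_a)$, $(J_0,J_b)$, or $(J_0,J_a,J_b)$, respectively. Every entry agrees at level $\emp$. Let $A_{i,\sigma}$ be the expected number of wrong entries of receiver $i$ that agree at level $\sigma$.

\begin{lemma}\label{lem:code}
Fix a design and nonnegative numbers $\beta_\sigma$ satisfying \eqref{cover}. Suppose that, for some $\eta>0$ and all large $n$, \eqref{sel} and \eqref{comp} hold with $\frac1n\ln A_{i,\sigma}+\eta$ in place of $r_{i,\sigma}$, where $\ln0=-\infty$. Then there is a random codebook with $\|x^{(n)}(\cdot)\|^2\le nP$ under which all receivers find their correct entries with probability tending to one. Moreover, apart from a part of vanishing mass, the law of $x^{(n)}(J)$ is at most twice the law of an i.i.d.\ zero-mean Gaussian vector of variance at most $P$.
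\end{lemma}

\begin{IEEEproof}
Fix a small $\delta>0$. Multiply all powers by $1-\delta$, add $\delta$ to $\beta_a$ and $\beta_b$, and increase $\beta_\cup$ until $\beta_a+\beta_b-\beta_\cap-\beta_\cup=\Delta+2\delta$. The hypothesis remains true with $\eta-O(\delta)$ in place of $\eta$. Put $B_\sigma=\lceil e^{n\beta_\sigma}\rceil$ and
\[
\mu=\frac{B_aB_b}{B_\cap B_\cup}=\Theta\big(e^{n(\Delta+2\delta)}\big).
\]

\emph{Codebook.} Generate the following independently, all words being i.i.d.\ $\mathcal N(0,1)$ of length $n$:
\begin{itemize}
\item for each $j_0$ and $1\le\kappa\le B_\cap$, a word $u(j_0,\kappa)$;
\item for $i\in\{a,b\}$, each $(j_0,j_i)$, and $1\le l_i\le B_i$, a word $v_i(j_0,j_i,l_i)$ and a pointer $\kappa_i(j_0,j_i,l_i)$ uniform on $\{1,\ldots,B_\cap\}$;
\item for each quadruple $j$, a word $v_*(j)$;
\item for each $(j,l_a,l_b)$, a mark that is present with probability $1/B_\cup$.
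\end{itemize}
Call $(l_a,l_b)$ \emph{valid} for $j$ if it is marked and $\kappa_a=\kappa_b$. A valid pair specifies four words $u(j_0,\kappa_a),v_a,v_b,v_*$, which are combined as in \eqref{input}.

\emph{Encoding.} Let $\Lambda(v_a,v_b)$ be the ratio of the $n$-fold density of $(V_a,V_b)$ to the product of its marginals. Give a valid pair the weight $\Lambda\mathbf 1\{\Lambda\le e^{n(\Delta+\delta)}\}$, and any other pair the weight zero. Let $\Omega$ be the total weight for $j$. The law of large numbers gives $E\Omega=(1-o(1))\mu$.

Pairs with no common index have independent weights. For two pairs with exactly one common index, the expected product of the weights is at most $(B_\cap B_\cup)^{-2}$, because $E[\Lambda\mid v_a]=E[\Lambda\mid v_b]=1$. Hence
\[
\operatorname{Var}\Omega\le\mu e^{n(\Delta+\delta)}+\mu^2/B_a+\mu^2/B_b=o(\mu^2).
\]
If $\Omega\ge\mu/2$, select a pair with probability proportional to its weight, and let its words define $x^{(n)}(j)$. The selection is part of the codebook. If $\Omega<\mu/2$, or if the result violates the power constraint, set $x^{(n)}(j)=0$ and count an error.

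Condition on $J$ and the lists. Define a law $\Pr^*$ as follows. Select $(l_a,l_b)$ uniformly, mark it, give it a common uniform pointer, and draw its words $(v_a,v_b)$ i.i.d.\ with correlation $\rho$. Generate everything else as before. On $\{\Omega\ge\mu/2\}$, the actual selection probability of a pair is at most $2/\mu$ times its weight. Thus the actual law of the words, pointers, marks, and selected pair, restricted to this event, is at most $2\Pr^*$. Under $\Pr^*$, the four selected words are i.i.d.\ as in \eqref{input}, so the power constraint holds with probability tending to one. This proves the last claim, and it remains to bound the decoding errors under $\Pr^*$.

\emph{Decoding.} We use weak $\delta$-typicality. The selected words and the output are typical with probability tending to one. Receiver $i\in\{a,b\}$ seeks the unique entry $(j_0,j_i)$ for which some $l_i$ makes $(u(j_0,\kappa_i),v_i,y_i)$ typical. A wrong entry has a word $v_i$ and a pointer that are independent of the transmission. It uses the transmitted $u$ only if it agrees at level $\cap$, and then with probability $1/B_\cap$. The probability that a wrong entry passes is therefore at most
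\[
e^{nO(\delta)}\left(A_{i,\emp}B_ie^{-nI_i}+A_{i,\cap}\frac{B_i}{B_\cap}e^{-nI_i'}\right)\le e^{-n(\eta-O(\delta))}.
\]

Any other receiver $i$ seeks the unique entry having a valid pair whose four words are typical with $y_i$. A wrong entry has its own $v_*$ and its own marks. We classify its pairs by the words that they share with the transmission. Sharing $v_k$, $k\in\{a,b\}$, entails sharing its pointer and hence $u$, so the cases are as follows.
\[
\begin{array}{c|c|c|c}
\text{shared words}&\text{level}&\text{bound on mean number of valid pairs}&\text{exponent}\\ \hline
\text{none}&\emp&\mu&\Delta+C(p_\emp s_i)\\
u&\cap&\mu/B_\cap&\Delta+C(p_\cap s_i)\\
u,v_k&k&\mu/B_k&\Delta+C(p_ks_i)\\
u,v_a,v_b&\cup&1/B_\cup&C(p_\cup s_i)
\end{array}
\]
A case can occur only for entries that agree at the stated level. The exponent $E$ is the sum of the marginal differential entropies of the unshared variables, minus their joint differential entropy given the shared variables and $Y_i$. Each such pair is typical with probability at most $e^{-n(E-O(\delta))}$. The row of level $\sigma$ thus contributes at most $A_{i,\sigma}e^{-n(g_\sigma(s_i)-O(\delta))}$, which vanishes for small $\delta$.
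\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:two} (Achievability)]
Take a tuple satisfying \eqref{beta} and multiply it by $\lambda\in(0,1)$. Multiplex the messages as $J_0=\cS_\cap$, $J_a=\cT_a\setminus\cS_\cap$, $J_b=\cT_b\setminus\cS_\cap$, and $J_*=\cM\setminus\cS_\cup$. Each receiver lists the values consistent with its side information. Then $A_{i,\sigma}=O(e^{n\lambda r_{i,\sigma}})$, and $A_{i,\sigma}=0$ if $r_{i,\sigma}=0$. Apply Lemma~\ref{lem:code} and let $\lambda\to1$.
\end{IEEEproof}

\section{Where There Are Three Receivers}
In this section, $L=3$ and the wants and knows sets are unrestricted. Each receiver wants a given message, knows it, or does neither, so there are $3^3-2^3=19$ kinds of messages. Take $(a,b)=(2,3)$ and define
\begin{align*}
e_\sigma&=R\big(\cM\setminus(\cK_1\cup\cS_\sigma)\big),\qquad\sigma\ne\emp,\\
e_\emp&=R(\cM\setminus\cK_1)-\min\{R(\cK_2\setminus\cT_1),R(\cK_3\setminus\cT_1)\}.
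\end{align*}

\begin{theorem}\label{th:three}
For arbitrary wants and knows sets, the capacity region of the three-receiver AWGN BC is the set of nonnegative rate tuples that satisfy \eqref{region} for some design of power $P$, with $(a,b)=(2,3)$ and
\[
\ell_\sigma=[\,e_\sigma-C(p_\sigma/N_1)\,]^+ .
\]
The strong converse holds.
\end{theorem}

\begin{IEEEproof}(Achievability)
Since every message is wanted by some receiver,
\begin{equation}\label{exchange}
\cK_2\setminus\cT_1\subseteq\cW_3,\qquad \cK_3\setminus\cT_1\subseteq\cW_2 .
\end{equation}
The two sets on the left are therefore disjoint subsets of $\cS_\cap$. Regard each as one string. Replace the shorter string and an equally long part of the longer one by their XOR, and treat the XOR as a message wanted by all three receivers. Receivers 2 and 3 can undo it with their side information, and $r_{i,\emp}$ and $r_{i,\cap}$ are unchanged for $i=2,3$. Now require receiver 1 to decode every message of the new problem that it does not know. It becomes complete, with $r_{1,\sigma}=e_\sigma$ for all $\sigma$, and Theorem~\ref{th:two} applies.
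\end{IEEEproof}

\begin{remark}
In \cite{AOJ}, $\cW_i=\{M_i\}$, $\cK_1=\emp$, $\cK_2=\{M_3\}$, and $\cK_3=\{M_2\}$. Then $e_\emp=R_1+\max\{R_2,R_3\}$, and $e_\sigma=R_1$ otherwise. Writing $R_1=C(\alpha P/N_1)$, we get $R_i\le C(P/N_i)-C(\alpha P/N_i)$ for $i=2,3$ from \eqref{regb}. The design with $P_a=P_b=\rho=0$ and $P_*=\alpha P$ attains these bounds. This recovers \cite[Theorem 2]{AOJ}. Our proof also shows that the XOR used there suffices in every three-receiver configuration: it need only be applied to the messages in \eqref{exchange}.
\end{remark}

\section{Where the Receivers Form Ordered Clusters}
In this section, the $L$ receivers are divided into consecutive clusters $1,\ldots,\Gamma$, strongest first, each with at most three receivers. We assume that
\begin{itemize}
\item[(i)] the receivers that want a given message all belong to one cluster, and
\item[(ii)] no receiver knows a message that is wanted in an earlier cluster.
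\end{itemize}
Inside a cluster, demands and side information are arbitrary. We fill each cluster up to three with receivers that want and know nothing and have its largest noise variance.

Let $\cM_\gamma$ be the set of messages wanted in cluster $\gamma$. Let $\mathcal R_\gamma(P',q)$ be the region of Theorem~\ref{th:three} for this cluster, with messages $\cM_\gamma$, knows sets $\cK_i\cap\cM_\gamma$, power $P'$, and noise variances $N_i+q$.

\begin{theorem}\label{th:cluster}
For consecutive clusters of at most three receivers satisfying (i) and (ii), the capacity region is
\[
\bigcup_{0=Q_0\le Q_1\le\cdots\le Q_\Gamma=P}\ \prod_{\gamma=1}^{\Gamma}\mathcal R_\gamma(Q_\gamma-Q_{\gamma-1},\,Q_{\gamma-1}).
\]
The strong converse holds.
\end{theorem}

A receiver must remove the codewords of weaker clusters although it may lack their side information. The next lemma shows that this costs no rate.

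\begin{lemma}\label{lem:strip}
Take a tuple in the region of Theorem~\ref{th:three} and $\lambda\in(0,1)$. Then $\lambda^2$ times this tuple is achieved by a code of Lemma~\ref{lem:code} in which receiver 1 finds $J$, and hence the codeword, without side information.
\end{lemma}

\begin{IEEEproof}
Apply the XOR above, so that receiver 1 is complete and \eqref{beta} holds with $r_{1,\sigma}=e_\sigma$. Write $G_\sigma=g_\sigma(s_1)$, and let $(i,k)$ range over $(2,3)$ and $(3,2)$. For $p\ge p'$, the difference $C(ps)-C(p's)$ is nondecreasing in $s$. Since $P\ge p_\cap\ge p_i$, this gives
\begin{equation}\label{Gfacts}
r_{i,\emp}\le G_\emp-G_i,\qquad r_{i,\cap}\le G_\cap-G_i,\qquad g_\emp(s_i)-g_\cap(s_i)\le G_\emp-G_\cap .
\end{equation}
Also,
\[
C(p_\cap s_1)+C(p_\cup s_1)-C(p_2s_1)-C(p_3s_1)=\Delta-I(V_2;V_3\mid U,Y_1)\le\Delta,
\]
so \eqref{cover} gives $G_\cap+G_\cup\le G_2+G_3$. Define
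\[
\tau_\cup=e_\cup,\qquad\tau_k=\max\{e_k,\,e_\cup+r_{i,\cap}\},\qquad\tau_\cap=\tau_2+\tau_3-\tau_\cup,\qquad\tau_\emp=G_\emp .
\]
We have $e_\cup+r_{i,\cap}\le G_\cup+G_\cap-G_i\le G_k$, so $\tau_k\le G_k$. Since $e_2+e_3-e_\cup=e_\cap\le e_\emp$, the number $\tau_\cap$ equals either $e_\cap$ or $\tau_i+r_{i,\cap}$ for some $i$. In both cases it is at most $\min\{G_\cap,G_\emp\}$, by \eqref{comp} and \eqref{Gfacts}. Therefore
\begin{equation}\label{tau}
e_\sigma\le\tau_\sigma\le G_\sigma,\qquad\tau_\cap\le\tau_\emp,\qquad r_{i,\cap}\le\tau_\cap-\tau_i,\qquad r_{i,\emp}\le\tau_\emp-\tau_i .
\end{equation}

Now scale the message rates by $\lambda^2$, keeping the symbols above for the unscaled values. Using independent random binning maps, let $J_0$, $J_i$, and $J_*$ be bin indices of $\cS_\cap$, $\cT_i$, and $\cM$, of rates $\lambda(\tau_\emp-\tau_\cap)$, $\lambda(\tau_\cap-\tau_i)$, and $\lambda\tau_\cup$. The components of $J$ left free at level $\sigma$ have total rate $\lambda\tau_\sigma$. In the counts below, a set of rate zero contains no wrong value.

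Receiver 1 lists all quadruples. Then $A_{1,\sigma}=O(e^{n\lambda\tau_\sigma})$, which meets the hypothesis of Lemma~\ref{lem:code} by \eqref{tau}. Receiver $i$ lists the bin pairs of all values of $\cT_i$ consistent with $\cK_i$. Then
\[
A_{i,\emp}=O\big(e^{n\lambda^2r_{i,\emp}}\big),\qquad
A_{i,\cap}=O\big(e^{n\lambda^2r_{i,\cap}}\big)+O\big(e^{n\lambda^2r_{i,\emp}}\big)e^{-n\lambda(\tau_\emp-\tau_\cap)} .
\]
These also meet the hypothesis, since \eqref{sel}, \eqref{Gfacts}, and \eqref{tau} bound $r_{i,\emp}-(\tau_\emp-\tau_\cap)$ by the nonnegative number $g_\cap(s_i)-g_i(s_i)$. So all receivers obtain their indices.

It remains to recover the messages. Classify the wrong values of $\cM$ consistent with $\cK_1$ by the highest level $\sigma$ at which $\cS_\sigma$ is correct. There are $O(e^{n\lambda^2e_\sigma})$ of them, and each produces $J$ with probability at most $e^{-n\lambda\tau_\sigma}$. At receiver $i$, the corresponding numbers for $\sigma\in\{\emp,\cap\}$ are $O(e^{n\lambda^2r_{i,\sigma}})$ and $e^{-n\lambda(\tau_\sigma-\tau_i)}$. All these products vanish by \eqref{tau}.
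\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:cluster} (Achievability)]
For each cluster $\gamma$, draw independently a code from Lemma~\ref{lem:strip} for power $Q_\gamma-Q_{\gamma-1}$ and noise variances $N_i+Q_{\gamma-1}$. Transmit the sum of the codewords. A receiver in cluster $\gamma$ decodes and subtracts the codewords of clusters $\Gamma,\ldots,\gamma+1$ in turn. For each, it adds noise as needed and runs the index decoder of that cluster's strongest receiver. It then decodes its own messages.

When the codeword of cluster $\gamma'$ is decoded, the codewords of earlier clusters are independent interference. By Lemma~\ref{lem:code}, apart from vanishing mass, their sum has a law at most $2^\Gamma$ times that of i.i.d.\ Gaussian noise of variance at most $Q_{\gamma'-1}$. So the error probability of each step, with the preceding subtractions done correctly, still vanishes. The same comparison, together with the factors $1-\delta$ in the powers, shows that the total energy exceeds $nP$ with vanishing probability. In that event we send zero. Averaging over the random codes gives a deterministic code, and we let $\lambda\to1$.
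\end{IEEEproof}

\section{Conclusion}
We determined the capacity region of the three-receiver AWGN BC for all demands and all message side information. One XOR followed by a Gaussian code with two correlated layers achieves it. The same inequalities give the capacity region for any number of receivers when all but two are complete, or when the receivers form ordered clusters of at most three satisfying (i) and (ii). General configurations with four or more receivers are not settled here.

\section*{Appendix}
We prove the converses, dropping the superscript $(n)$. Theorems~\ref{th:two} and \ref{th:three} are treated as having a single cluster, with $Q_0=0$ and $Q_1=P$.

\subsection*{A. Fano-Type Bounds}
Consider codes at a fixed rate tuple. Suppose either that their error probability vanishes, or that they obey the per-codeword constraint and succeed with probability at least $2\eta>0$ for infinitely many $n$. We claim that, along these $n$, there is a distribution of the messages for which $E\|X\|^2\le nP$ and
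\begin{equation}\label{fano}
H(\cM)\ge nR(\cM)-n\epsilon,\qquad H(\cW_i\mid Y_i,\cK_i)\le n\epsilon\quad\text{for all }i,
\end{equation}
where $\epsilon=\epsilon_n\to0$. In the first case, use the uniform distribution and Fano's inequality.

In the second case, use the uniform distribution on the message tuples whose success probability is at least $\eta$. They form a fraction at least $\eta$ of all tuples, which gives the first bound. Fix such a tuple $m$, with $\cW_i=w$ and $\cK_i=k$, and let $\phi(y)=-\ln\Pr(w\mid y,k)$. Then
\[
\nabla\phi(y)=\big(E[X\mid y,k]-E[X\mid y,w,k]\big)/N_i
\]
has norm at most $2\sqrt{nP}/N_i$. The Gaussian Poincar\'e inequality, $\operatorname{Var}\phi(x+Z_i)\le N_iE\|\nabla\phi(x+Z_i)\|^2$, bounds the variance of $\phi(Y_i)$ given $m$ by $4nP/N_i$. If $\mathcal D$ is the event that receiver $i$ is correct, it follows that
\[
\eta E[\phi\mid m]\le E[\phi\mathbf 1_{\mathcal D}\mid m]+2\sqrt{nP/N_i}.
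\]
Average over $m$. The left side becomes $\eta H(\cW_i\mid Y_i,\cK_i)$. The first term on the right becomes $E[-\pi\ln\pi]\le1$, where $\pi$ is the posterior probability of the decoder's output. This proves \eqref{fano}.

The first bound in \eqref{fano} implies, for disjoint sets of messages $\cS$ and $\cS'$,
\begin{equation}\label{indep}
nR(\cS)-n\epsilon\le H(\cS\mid\cS')\le nR(\cS).
\end{equation}

\subsection*{B. Entropy as a Function of the Noise Variance}
Let $Y(t)=X+\sqrt t\,Z$, with $Z$ an independent standard Gaussian vector. For a set $\cS$ of messages, let $\mathsf h(t)=h(Y(t)\mid\cS)/n$, and let $\mathsf J(t)$ be $1/n$ times the trace of the conditional Fisher information of $Y(t)$ given $\cS$. Both are smooth for $t>0$. We use the following standard facts \cite{Rioul,EGK}.
\begin{itemize}
\item Conditional entropy power inequality (EPI): $e^{2\mathsf h(t)}/(2\pi e)-t$ is nondecreasing.
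\item De Bruijn's identity: $\mathsf h'(t)=\mathsf J(t)/2$.
\item Stam and Cram\'er--Rao inequalities: $1/\mathsf J(t)-t$ is nondecreasing and at most $P$.
\end{itemize}
The conditional form of Stam's inequality follows by averaging $\mathsf J(t+t')\le\theta^2\mathsf J(t)+(1-\theta)^2/t'$ over the values of $\cS$ and then optimizing $\theta$.

We separate the clusters as in \cite{Bergmans}. Let $\cB_\gamma$ be the set of messages wanted in clusters after $\gamma$, let $\varphi_\gamma(t)=I(X;Y(t)\mid\cB_\gamma)/n$, and let $\nu_\gamma$ be the largest noise variance in cluster $\gamma$. For $1\le\gamma<\Gamma$, define $Q_\gamma$ by $\varphi_\gamma(\nu_\gamma)=C(Q_\gamma/\nu_\gamma)$. The EPI gives
\begin{equation}\label{epi}
\varphi_\gamma(t)\le C(Q_\gamma/t)\quad(t\le\nu_\gamma),\qquad
\varphi_{\gamma-1}(t)\ge C(Q_{\gamma-1}/t)\quad(t\ge\nu_{\gamma-1}).
\end{equation}
For $\gamma=\Gamma$, the first bound follows from the power constraint. For $\gamma=1$, the second holds trivially for all $t>0$. Taking $t=\nu_\gamma$ and using $\varphi_{\gamma-1}\le\varphi_\gamma$ shows that $Q_{\gamma-1}\le Q_\gamma$.

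Fix a cluster $\gamma$. From now on, receivers are those of this cluster, and $\cK_i,\cT_i,\cS_\sigma$ are restricted to $\cM_\gamma$. By (ii), we still have $H(\cW_i\mid Y_i,\cK_i,\cB_\gamma)\le n\epsilon$. Put $q=Q_{\gamma-1}$, $P'=Q_\gamma-q$, $s_i=1/(N_i+q)$, and $\bar s=\max_is_i$. For $0<s\le\bar s$ and $t=1/s-q$, define
\[
f_\sigma(s)=\tfrac1nI(\cM_\gamma;Y(t)\mid\cS_\sigma,\cB_\gamma),\qquad
F_\sigma(s)=\tfrac1nh(Y(t)\mid\cS_\sigma,\cB_\gamma)-\tfrac12\ln(2\pi e/s).
\]
Both extend continuously to $s=0$ with value zero. With $\psi_s(p)=p/(1+sp)$, they have four properties.
\begin{itemize}
\item[(F1)] $F_\sigma'(s)=\frac12\psi_s(d_\sigma(s))$, where $d_\sigma$ is continuous and nonincreasing on $[0,\bar s]$, and $1+sd_\sigma(s)>0$.
\item[(F2)] $F_\sigma-f_\sigma$ is nonnegative and does not depend on $\sigma$. The functions $f_\sigma$, $f_\cap-f_a$, and $f_\cap-f_b$ are nonnegative and nondecreasing.
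\item[(F3)] $f_\cap+f_\cup\le f_a+f_b+\epsilon$, and the same holds for $F$.
\item[(F4)] $F_\sigma(s_i)\le C(P's_i)$ for every level $\sigma$ and receiver $i$.
\end{itemize}
For (F1), take $d_\sigma(s)=1/\mathsf J(t)-t-q$, with $\mathsf J$ conditioned on $(\cS_\sigma,\cB_\gamma)$, and extend it to $s=0$ by its finite limit. For (F2), the difference is $\varphi_{\gamma-1}(t)-C(q/t)$, which is nonnegative by \eqref{epi}. The listed functions are mutual informations with $Y(t)$, so data processing applies. Property (F3) follows from \eqref{indep} and
\[
I(\cS_b;Y(t)\mid\cS_\cap,\cB_\gamma)\le I(\cS_b;Y(t)\mid\cS_a,\cB_\gamma)+I(\cS_a;\cS_b\mid\cS_\cap,\cB_\gamma).
\]
Property (F4) follows from $F_\sigma(s_i)\le\varphi_\gamma(N_i)-C(q/N_i)$ and \eqref{epi}.

\subsection*{C. Extracting a Gaussian Design}
\begin{lemma}\label{lem:match}
Under (F1)--(F4), there are a design of power $P'$ and numbers $\beta_\sigma\ge0$, with $\beta_\emp=0$ and $\beta_a,\beta_b\le C(P'\bar s)$, such that
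\begin{subequations}\label{match}
\begin{align}
\beta_\cap+\beta_\cup+\Delta&\le\beta_a+\beta_b+\epsilon,\label{ma}\\
f_\sigma(s_i)-f_i(s_i)&\le g_\sigma(s_i)-g_i(s_i),&&i\in\{a,b\},\ \sigma\in\{\emp,\cap\},\label{mb}\\
f_\sigma(s_i)&\le g_\sigma(s_i),&&\text{all }i\text{ and }\sigma.\label{mc}
\end{align}
\end{subequations}
\end{lemma}

\begin{IEEEproof}
For $p\ge0$, the derivative of $F_\sigma(s)-C(ps)$ has the sign of $d_\sigma(s)-p$. Suppose that $g(s)=\beta+C(ps)$ satisfies $F_\sigma(s^\circ)\le g(s^\circ)$ at some point $s^\circ$. Then:
\begin{itemize}
\item[(T1)] if $d_\sigma\le p$ on $(s^\circ,\bar s]$, then $F_\sigma\le g$ on $[s^\circ,\bar s]$;
\item[(T2)] if $d_\sigma\ge p$ on $[0,s^\circ)$, then $F_\sigma\le g$ on $[0,s^\circ]$;
\item[(T3)] if $p=0$, then $f_\sigma\le g$ on $[0,s^\circ]$, by (F2).
\end{itemize}
In the last two cases, evaluation at zero gives $\beta\ge0$.

\emph{Step 1: levels $a$, $b$, and $\emp$.} For $i\in\{a,b\}$, put
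\[
p_i=[d_i(s_i)]^+,\qquad\beta_i=F_i(s_i)-C(p_is_i).
\]
By (T1)--(T3), $\beta_i\ge0$ and $f_i\le g_i$ everywhere. If $p_i>0$, then also $F_i\le g_i$ everywhere. Since $g_i(s_i)=F_i(s_i)$, (F4) gives $p_i\le P'$ and $\beta_i\le C(P'\bar s)$. It also gives \eqref{mb} and \eqref{mc} for $\sigma=\emp$. By symmetry, assume $p_a\le p_b$.

Suppose first that $p_b=0$. Take $P_0=P'$ and all other design parameters zero. Put $\beta_\cup=f_\cup(\bar s)$ and $\beta_\cap=\beta_a+\beta_b+\epsilon-\beta_\cup$. By (F2), and (F3) at $\bar s$, we have $f_\cap-f_i\le\beta_\cap-\beta_i$ everywhere for $i\in\{a,b\}$. Adding $f_i\le\beta_i$ gives $0\le f_\cap\le\beta_\cap$, and the lemma follows.

Now let $p_b>0$. It suffices to complete the design and choose $\beta_\cap\ge0$ and $\beta_\cup$ so that \eqref{ma} holds and
\begin{equation}\label{goal}
F_\cap(s_i)\le g_\cap(s_i)\ \text{ for all }i,\qquad f_\cup\le g_\cup\ \text{ on }[0,\bar s].
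\end{equation}
The second bound includes $\beta_\cup\ge0$.

\emph{Step 2: the auxiliary receiver.} Let $x(s)$ be the point of $[p_b,P']$ nearest to $d_\cap(s)$, and $y(s)$ the point of $[0,p_a]$ nearest to $d_\cup(s)$. Consider the following continuous path of triples $(s,x,y)$. It runs straight from $(0,P',p_a)$ to $(0,x(0),y(0))$, follows $(s,x(s),y(s))$ up to $s=\bar s$, and then runs straight to $(\bar s,p_b,0)$. The quantity $\psi_s(x)+\psi_s(y)-\psi_s(p_a)-\psi_s(p_b)$ is nonnegative at the start and nonpositive at the end. So some point $(s^\circ,p_\cap,p_\cup)$ of the path satisfies
\begin{equation}\label{balance}
\psi_{s^\circ}(p_\cap)+\psi_{s^\circ}(p_\cup)=\psi_{s^\circ}(p_a)+\psi_{s^\circ}(p_b).
\end{equation}
Since $x$ and $y$ are nonincreasing along the path,
\begin{equation}\label{signs}
\begin{aligned}
p_\cap>p_b&\ \Rightarrow\ d_\cap\ge p_\cap\text{ on }[0,s^\circ),&\qquad p_\cap<P'&\ \Rightarrow\ d_\cap\le p_\cap\text{ on }(s^\circ,\bar s],\\
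p_\cup>0&\ \Rightarrow\ d_\cup\ge p_\cup\text{ on }[0,s^\circ),&\qquad p_\cup<p_a&\ \Rightarrow\ d_\cup\le p_\cup\text{ on }(s^\circ,\bar s].
\end{aligned}
\end{equation}
As $\psi_{s^\circ}$ is strictly increasing, \eqref{balance} leaves only the cases of the next two steps.

\emph{Step 3: $p_\cap>p_b$ and $p_\cup<p_a$.} Put $\beta_\sigma=F_\sigma(s^\circ)-C(p_\sigma s^\circ)$ for $\sigma\in\{\cap,\cup\}$. By \eqref{signs} and (T1)--(T3), $f_\cup\le g_\cup$ and $\beta_\cap\ge0$. If $p_\cap<P'$, the same facts give $F_\cap\le g_\cap$. If $p_\cap=P'$, the first bound in \eqref{goal} follows from (F4). Thus \eqref{goal} holds.

To find the design, write
\[
u=p_a-p_\cup,\qquad v=p_b-p_\cup,\qquad w=p_\cap-p_\cup,\qquad z=\frac{s^\circ}{1+s^\circ p_\cup}.
\]
We have $1+s^\circ p=(1+s^\circ p_\cup)(1+z(p-p_\cup))$, and hence $\psi_{s^\circ}(p)-\psi_{s^\circ}(p_\cup)=\psi_z(p-p_\cup)/(1+s^\circ p_\cup)^2$. So \eqref{balance} reads $\psi_z(w)=\psi_z(u)+\psi_z(v)$, which gives
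\begin{equation}\label{rho}
\frac1{1+zw}=1-z\psi_z(w)=\frac{1-z^2uv}{(1+zu)(1+zv)} .
\end{equation}
Therefore $\rho=z\sqrt{uv}$ is less than one, and
\[
w=(1+zw)\big(\psi_z(u)+\psi_z(v)\big)=\frac{u+v+2\rho\sqrt{uv}}{1-\rho^2}.
\]
The design with this $\rho$ and with $P_0=P'-p_\cap$, $P_a=v/(1-\rho^2)$, $P_b=u/(1-\rho^2)$, $P_*=p_\cup$ has power $P'$ and the required variances $p_\sigma$. Taking logarithms in \eqref{rho} yields
\[
\Delta=C(p_\cap s^\circ)+C(p_\cup s^\circ)-C(p_as^\circ)-C(p_bs^\circ).
\]
Both $p_a$ and $p_b$ are positive here, so (F3) and Step 1 give
\[
\beta_\cap+\beta_\cup+\Delta=F_\cap(s^\circ)+F_\cup(s^\circ)-C(p_as^\circ)-C(p_bs^\circ)\le\beta_a+\beta_b+\epsilon .
\]

\emph{Step 4: $p_\cap=p_b$ and $p_\cup=p_a$.} Take $\rho=P_b=0$, $P_0=P'-p_b$, $P_a=p_b-p_a$, and $P_*=p_a$. The function $D=F_\cap-F_b=f_\cap-f_b$ is nonnegative and nondecreasing. Put
\[
\beta_\cap=\beta_b+D(s^\circ)\ge0,\qquad\beta_\cup=\beta_a+\epsilon-D(s^\circ),
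\]
so that \eqref{ma} holds with equality. On $[0,s^\circ]$, we have $F_\cap=F_b+D\le g_b+D(s^\circ)=g_\cap$. If $p_\cap<P'$, this extends to $[0,\bar s]$ by \eqref{signs} and (T1). Otherwise the first bound in \eqref{goal} again follows from (F4).

On $[s^\circ,\bar s]$, (F3) gives $f_\cup\le f_a+\epsilon-D\le g_\cup$. If $p_a=0$, this extends to $[0,\bar s]$ because $f_\cup$ is nondecreasing and $g_\cup$ is constant. If $p_a>0$, then $F_\cup(s^\circ)\le F_a(s^\circ)+\epsilon-D(s^\circ)\le g_\cup(s^\circ)$, and it extends by \eqref{signs} and (T2). This proves \eqref{goal}.
\end{IEEEproof}

\subsection*{D. Bounding the Rates}
\begin{IEEEproof}[Proof of Theorems \ref{th:two}--\ref{th:cluster} (Converse)]
Whenever $\cS_\sigma\subseteq\cT_i$, \eqref{fano}, \eqref{indep}, and the chain rule give
\[
nr_{i,\sigma}-2n\epsilon\le I(\cW_i;Y_i\mid\cK_i,\cS_\sigma,\cB_\gamma)\le I(\cT_i;Y_i\mid\cS_\sigma,\cB_\gamma).
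\]
The right side equals $n(f_\sigma(s_i)-f_i(s_i))$ for $i\in\{a,b\}$, and $nf_\sigma(s_i)$ for a complete receiver.

For Theorems~\ref{th:three} and \ref{th:cluster}, number the receivers of the cluster $1,2,3$. We must also bound $e_\sigma$. Let $\{i,k\}=\{2,3\}$, and let $\mathcal A\subseteq\cM_\gamma$ contain $\cK_i\setminus\cT_1$. Then $\cK_i\subseteq\cT_1\cup\mathcal A$. Also $\cK_k\subseteq\cW_1\cup\cW_i$, since each message of $\cM_\gamma$ is wanted in the cluster. Both $Y_2$ and $Y_3$ are stochastically degraded versions of $Y_1$. Applying \eqref{fano} to $\cW_1,\cW_i,\cW_k$ in this order, we get
\[
H(\cM_\gamma\mid Y_1,\cK_1,\mathcal A,\cB_\gamma)\le3n\epsilon .
\]
For $\sigma\ne\emp$, choose $\mathcal A=\cS_\sigma$, which \eqref{exchange} permits. For $\sigma=\emp$, choose whichever of $\cK_2\setminus\cT_1$ and $\cK_3\setminus\cT_1$ has the smaller rate. In each case $R(\cM_\gamma\setminus(\cK_1\cup\mathcal A))=e_\sigma$, so \eqref{indep} and the chain rule give
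\[
ne_\sigma-4n\epsilon\le I(\cM_\gamma;Y_1\mid\cK_1,\mathcal A,\cB_\gamma)\le nf_\sigma(s_1).
\]

By Lemma~\ref{lem:match}, every cluster now satisfies \eqref{beta} up to an additive $4\epsilon$, with $e_\sigma$ in place of $r_{1,\sigma}$ in Theorems~\ref{th:three} and \ref{th:cluster}. The powers and the $Q_\gamma$ lie in $[0,P]$. The bounds on $\beta_a,\beta_b$ and \eqref{ma} bound $\Delta$ and all the $\beta_\sigma$, so $\rho$ stays away from one. Along a subsequence of $n$, all parameters converge, and their limits satisfy \eqref{beta}, and hence \eqref{region}, exactly. The same compactness argument shows that the stated regions are closed. The two alternatives in Part A give the converse and the strong converse, respectively.
\end{IEEEproof}

\end{document}
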